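# Weak Differentiability under a Fixed Copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent inputs with weakly differentiable distributions have a weakly differentiable joint distribution. We ask how much independence this product rule needs. We answer the question at every order, for bounded continuous costs and real-valued inputs joined by a copula that does not depend on the parameter. The first-order rule holds if and only if the copula has a density of bounded variation and has first partial derivatives throughout the open cube. For all $1\le n\le r$, we characterize the copulas that turn $r$ locally bounded weak derivatives of the marginals into $n$ such derivatives of the joint distribution. The condition depends on $r$ only through $\min\{r,3\}$. Weak analyticity is preserved exactly by the copulas that are analytic near the closed cube, and the known lower bound on the radius of convergence persists exactly for entire copulas. In particular, the first-order rule fails for every tail dependent copula and for bivariate Gaussian copulas with nonzero correlation.

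*Key words:* weak derivatives; copulas; product rule; weak analyticity

*MSC2020 subject classification:* Primary: 28A15, 62H05; secondary: 60A10

## 1. Introduction.

In stochastic models of insurance, finance, and project planning, the inputs are often specified by their marginal distributions $\mu_{1,\theta},\dots,\mu_{d,\theta}$ on $\mathbb R$ and a copula $C$ (see Nelsen [11]). The marginals depend on a real parameter $\theta$, and the copula is fixed. The performance of the model is

$$J_g(\theta)=\int g\,d\Pi_\theta,\qquad \Pi_\theta((-\infty,x])=C\big(F_{1,\theta}(x_1),\dots,F_{d,\theta}(x_d)\big),\tag{1}$$

where $F_{i,\theta}$ is the distribution function of $\mu_{i,\theta}$. Throughout, the cost $g$ is bounded and continuous. If $J_g$ is differentiable for all such $g$, then $\Pi_\theta$ is weakly differentiable in the sense of Pflug [13], and one signed measure yields an unbiased gradient estimator for all these costs.

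For the independence copula, Heidergott and Leahu [6] proved that $\Pi_\theta$ inherits weak differentiability of every order, and weak analyticity, from its marginals. They also showed that its Taylor series converges on the intersection of the marginal domains of convergence. This paper determines the copulas for which each of these statements remains true.

Derivatives for dependent inputs have been studied under sufficient conditions. Heidergott and Vázquez-Abad [7] treat Markov chains, with assumptions on the transition kernels. Sensitivity formulas that cover copula models, for particular costs or under regularity assumptions, appear in Koike et al. [8], Lei et al. [10], Pesenti et al. [12], and Ren et al. [14]. The closest characterization that we know concerns translations: a measure on $\mathbb R^d$ is weakly differentiable along all translations exactly when it has a density of bounded variation (see Bogachev [3]). That fact accounts for the necessity of bounded variation in our first-order result. We know of no earlier characterization for general marginals.

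Our results are the following.

- Weak differentiability always passes from the marginals to $\Pi_\theta$ if and only if $C$ has a density of bounded variation and its first partial derivatives exist throughout $(0,1)^d$. The derivative is then given by a product rule with an explicit correction (Theorem 5.2).
- For all $1\le n\le r$, we give a necessary and sufficient condition on $C$ for $r$ locally bounded weak derivatives of the marginals to guarantee $n$ such derivatives of $\Pi_\theta$ (Theorem 5.1). There are three regimes: $r=1$, $r=2$, and $r\ge3$.
- Infinite weak differentiability is preserved if and only if $C$ is smooth on the closed cube, and weak analyticity if and only if $C$ is analytic near it. The lower bound of [6] on the radius of convergence persists if and only if $C$ is entire (Theorem 6.1).
- The nondegenerate bivariate Gaussian, Student, and Clayton copulas of Example 7.1 fail the first-order rule. They give one joint derivative when the marginals have two locally bounded ones. They can fail to give two even when the marginals are polynomial in $\theta$.

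The difficulty lies at the boundary of the cube. Since the marginals are positive measures, their first derivatives must be small in the tails once a second derivative is bounded. This permits some singularity of the copula, and the task is to find exactly how much. For $r\ge3$, the answer involves a whole family of weights, namely the nonnegative elements of the Sobolev space $H_0^1(0,1)$.

Notation is collected in §2. Section 3 proves the basic estimate for smooth densities, and §4 introduces the weighted spaces. Differentiability is characterized in §5 and analyticity in §6. Section 7 treats standard copulas and the inputs of a ruin problem.

## 2. General notation.

The parameter ranges over an open interval $\Theta$, and $\Theta_0$ denotes a compact subinterval. The letter $K$ stands for constants that may change from line to line.

- $Q=(0,1)^d$ with $d\ge2$, $Q_t=[t,1-t]^d$, and $\hat u=\min\{u,1-u\}$.
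- $\mathscr C_B$ is the space of bounded continuous functions, and $\Rightarrow$ is convergence of finite signed measures against $\mathscr C_B$. The variation of $\nu$ is $|\nu|$, and its total mass is $\|\nu\|$.
- $\gamma$ is the probability measure on $Q$ with distribution function $C$, and $c$ is its density, if there is one. Derivatives of $\gamma$ and $c$ are distributional derivatives on the *open* cube.
- $q_{i,\theta}(u)=\inf\{x:F_{i,\theta}(x)\ge u\}$. The maps $F_\theta$ and $q_\theta$ act coordinatewise, so that $\Pi_\theta$ is the image of $\gamma$ under $q_\theta$.
- For $f\in L^1(Q)$, $\Pi_\theta[f]$ is the image of $f(u)\,du$ under $q_\theta$, and $J_g[f](\theta)=\int g\,d\Pi_\theta[f]$. Thus $\|\Pi_\theta[f]\|\le\|f\|_1$. The distribution function of $\Pi_\theta[f]$ is $\Phi_f\circ F_\theta$, where $\Phi_f$ is that of $f(u)\,du$.

We use three known facts.

**(F1)** If $\int g\,d\nu_k$ converges for each $g\in\mathscr C_B(\mathbb R^d)$, then $\sup_k\|\nu_k\|<\infty$ and the limit is given by a finite signed measure (the Banach–Steinhaus theorem and Bogachev [2, §8.7]). Hence $\mu_\theta$ is $n$ times weakly differentiable exactly when each function $\theta\mapsto\int g\,d\mu_\theta$ is $n$ times differentiable.

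**(F2)** If $\nu_k\Rightarrow0$ on $\mathbb R$, then the distribution functions of the $\nu_k$ are uniformly bounded and tend to zero in $L^1_{\rm loc}$. This follows from (F1) and Helly's selection theorem.

**(F3)** A finite product of $n$ times weakly differentiable probability measures is $n$ times weakly differentiable, and the Leibniz formula holds [6, Theorem 6.3]. For $n=1$, this is true at a single parameter value.

DEFINITION 2.1. A family $\mu_\theta$ is *of class* $\mathscr W^n$ if it is $n$ times weakly differentiable on $\Theta$ and $\|\mu^{(n)}_\theta\|$ is locally bounded. For $1\le n\le r$, a copula is *of type* $(r,n)$ if $\Pi_\theta$ is of class $\mathscr W^n$ whenever all marginals are of class $\mathscr W^r$.

For a family of class $\mathscr W^n$, the derivatives of order less than $n$ are locally Lipschitz in norm. For $k\le n$, the Taylor polynomial of degree $k-1$ with increment $t$ has error $O(|t|^k)$ in norm, locally uniformly in $\theta$.

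## 3. Estimates for smooth densities.

In §3.1 we quantify how positivity restricts a first derivative. In §3.2 we turn this restriction into a bound on the derivatives of $\Pi_\theta[f]$.

### 3.1. Consequences of positivity.

We introduce three cones of weights on $(0,1)$:

$$\mathscr H_1=\{\text{constants}\ge0\},\qquad \mathscr H_2=\{a\sqrt{\hat u}:a\ge0\},\qquad \mathscr H_r=\{h\in H_0^1(0,1):h\ge0\}\quad(r\ge3).$$

Here $H^1_0(0,1)$ consists of the absolutely continuous $h$ with $h(0)=h(1)=0$ and $h'\in L^2$. Boundedness in $\mathscr H_r$ refers to $\|h\|_\infty$ for $r\le2$ and to $\|h'\|_2$ for $r\ge3$.

The next lemma rests on known ideas. Inequality (3) below is of Glaeser's type [5]. For translations, the fact that three derivatives give finite Fisher information goes back to Uglanov; see Krugova [9], Bogachev [3], and also Bobkov et al. [1].

LEMMA 3.1. *Let $\mu_\theta$ be probability measures of class $\mathscr W^r$. There are concave nondecreasing functions $\eta_\theta:[0,\infty)\to[0,\infty)$, $\theta\in\Theta_0$, with $\eta_\theta(1/4)\ge1$, such that:*

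(a) *$|\mu'_\theta|(E)\le\eta_\theta(\mu_\theta(E))$ for all Borel sets $E$;*

(b) *the functions $h_\theta(u)=\eta_\theta(\hat u)$ form a bounded subset of $\mathscr H_r$;*

(c) *if $\theta,\tau\in\Theta_0$ and $|\tau-\theta|\le\xi$, then*

$$|\mu'_\tau|(E)\le K\big(\eta_\theta(\mu_\tau(E)+\xi^2)+\xi\big).\tag{2}$$

PROOF. For $r=1$, take a large constant.

Let $r\ge2$. Since $\mu_{\theta\pm t}(E)\ge0$, Taylor's formula gives $|\mu'_\theta(E)|\le\mu_\theta(E)/t+Kt$ for $0<t\le t_0$. Choose $t=t_0\sqrt{\mu_\theta(E)}$, or let $t\downarrow0$ if $\mu_\theta(E)=0$. With the Hahn decomposition, this yields

$$|\mu'_\theta|(E)\le K\sqrt{\mu_\theta(E)}.\tag{3}$$

For $r=2$, take $\eta_\theta(t)=K\sqrt t$.

Let $r\ge3$. By (3), $\mu_\theta'$ has a density $Z$ with respect to $\mu_\theta$. For large $k$, put $E=\{2^k\le\pm Z<2^{k+1}\}$ and $t=\mp2^{1-k}$. Then

$$0\le\mu_{\theta+t}(E)\le-\mu_\theta(E)+\tfrac12t^2|\mu''_\theta|(E)+K|t|^3,$$

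so $4^k\mu_\theta(E)\le2|\mu''_\theta|(E)+K2^{-k}$. Summing over these disjoint sets bounds $\int Z^2d\mu_\theta$ uniformly on $\Theta_0$. Let $Z^*$ be the decreasing rearrangement of $|Z|$, extended by zero beyond $1$. Then $\eta_\theta(t)=4t+\int_0^tZ^*$ satisfies (a) and (b).

It remains to prove (c) for $r\ge2$. Expansion at $\tau$ and (3) give $\mu_\theta(E)\le K(\mu_\tau(E)+\xi^2)$. Moreover, $|\mu'_\tau|(E)\le|\mu'_\theta|(E)+K\xi$. Now use (a) and the inequality $\eta_\theta(Kt)\le K\eta_\theta(t)$, valid for $K\ge1$. □

### 3.2. The basic estimate.

Fix $n\ge1$. For weights $w=(w_1,\dots,w_d)$ and a multi-index $m$, write $w^m(u)=\prod_iw_i(u_i)^{m_i}$, with $0^0=1$. If the derivatives of $f$ up to order $n$ are Radon measures on $Q$, put

$$N_w(f)=\sum_{|m|+2|l|\le n}\ \int_Q w^m\,d|\partial^{m+l}f|,\tag{4}$$

where $m$ and $l$ range over multi-indices. In the next proof, $m$ counts first derivatives of the marginals and $l$ counts higher ones.

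LEMMA 3.2. *Let the marginals be of class $\mathscr W^n$, and let $f\in C^\infty(\overline Q)$. Then $\Pi_\theta[f]$ is of class $\mathscr W^n$. Fix $\theta$, and let the $w_i\ge0$ be bounded and measurable, with $w_i\ge1$ on $[\frac14,\frac34]$ and*

$$|\mu'_{i,\theta}|(E)\le w_i(u)\quad\text{whenever }\mu_{i,\theta}(E)\le\hat u.$$

*Then*

$$\|\Pi^{(n)}_\theta[f]\|\le K\,N_w(f),\tag{5}$$

*where $K$ depends only on $n$, $d$, and a bound for the norms $\|\mu^{(k)}_{i,\theta}\|$, $k\le n$.*

PROOF. Consider first one coordinate, and drop the subscripts. For $f(u)=ku^{k-1}$, the measure $\Pi[f]$ has distribution function $F^k$ and is the image of the $k$-fold product of $\mu$ under the maximum. By (F3), it is $n$ times weakly differentiable. The distribution functions of its derivatives are obtained by differentiating $F^k$ formally, with $F^{(j)}(x):=\mu^{(j)}((-\infty,x])$.

Thus, for a polynomial $f$ and $1\le\beta\le n$, the distribution function of $\Pi^{(\beta)}[f]$ is a linear combination, with universal coefficients, of terms

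$$f^{(j-1)}(F)\,P,\qquad P=F^{(k_1)}\cdots F^{(k_j)},\qquad k_1+\dots+k_j=\beta,\quad k_1,\dots,k_j\ge1.$$

Let $m$ be the number of indices among $k_1,\dots,k_j$ that equal $1$, and let $l=j-m$. Then $m+2l\le\beta$. Choose a smooth $\Psi$ equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac34,1]$. Integration by parts gives

$$f^{(j-1)}(F)P=(-1)^{j-1}P\int_0^1f\,\Psi^{(j)}du+\int_0^1f^{(j)}(u)\,G_u\,du,\qquad G_u=\big(\Psi(u)-\mathbb 1_{\{F<u\}}\big)P.$$

We claim that the right-continuous function $G_u$ has variation at most $Kw(u)^m$. This is clear for $\frac14\le u\le\frac34$.

For $u<\frac14$, we have $G_u=-\mathbb 1_EP$ with $E=(-\infty,q(u))$, and $\mu(E)\le u$. On $E$, both the supremum of $|F^{(k)}|$ and the variation of $F^{(k)}$ are at most $|\mu^{(k)}|(E)$. This is at most $w(u)$ for $k=1$, and at most $K$ otherwise.

For $u>\frac34$, we have $G_u=\mathbb 1_{[q(u),\infty)}P$. Since $F^{(k)}(x)=-\mu^{(k)}((x,\infty))$, the same bounds hold on $[q(u),\infty)$ with $E=(q(u),\infty)$, for which $\mu(E)\le1-u$. The claim follows.

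Consequently, $\Pi^{(\beta)}[f]$ is a finite sum of integrals $\int_0^1f^{(m+l)}(u)\,\sigma_u\,du$ with $m+2l\le\beta$. The signed measures $\sigma_u$ do not depend on $f$ and satisfy $\|\sigma_u\|\le Kw(u)^m$. This is also true for $\beta=0$, with $\sigma_u=\delta_{q(u)}$.

For a monomial $f$ in $d$ variables, $\Pi[f]$ is a product measure. By (F3), $\Pi^{(n)}[f]$ is then a finite sum of integrals

$$\int_Q\partial^{m+l}f(u)\;\sigma_{1,u_1}\times\dots\times\sigma_{d,u_d}\,du,\qquad|m|+2|l|\le n.$$

This representation is linear in $f$, so (5) holds for all polynomials. With constant weights, we obtain $|J_g[f]^{(k)}|\le K\|g\|_\infty\|f\|_{C^n}$ on $\Theta_0$ for each $k\le n$. Polynomial approximation in $C^n(\overline Q)$ now proves both assertions. □

## 4. Weighted spaces.

This section introduces the integrability condition of the main theorem and a smoothing operator adapted to it.

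### 4.1. Admissible densities.

DEFINITION 4.1. A distribution $f$ on $Q$ is *$(r,n)$-admissible* if its derivatives of orders $0,\dots,n$ are Radon measures on $Q$ and $N_h(f)<\infty$ for every $h\in\mathscr H_r^d$.

A distribution whose first derivatives are Radon measures is a locally integrable function. Hence an admissible $f$ belongs to $L^1(Q)\cap W^{n-1,1}_{\rm loc}(Q)$.

EXAMPLE 4.1. A function $f\in L^1(Q)$ is $(1,1)$-admissible exactly when $f\in BV(Q)$, that is, when each $\partial_if$ is a finite measure. It is $(2,1)$-admissible exactly when each $\partial_if$ is a Radon measure that integrates $\sqrt{\hat u_i}$. For $n\ge2$, admissibility implies $f\in BV(Q)$ whatever the value of $r$, as the terms with $m=0$ show.

LEMMA 4.1. *Let $f$ be $(r,n)$-admissible.*

(a) *$N_h(f)$ is bounded on bounded subsets of $\mathscr H_r^d$.*

(b) *If $h\in\mathscr H^d_r$, $l\ne0$, and $|p|+2|l|\le n+1$, then*

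$$\lim_{t\downarrow0}\sqrt t\int_{Q_t}h^p\,d|\partial^{p+l}f|=0.$$

PROOF. (a) Only $r\ge3$ needs an argument. If a bounded sequence satisfied $N_{h^{(j)}}(f)\ge j2^{jn}$, then $h=\sum_j2^{-j}h^{(j)}\in\mathscr H_r^d$ would satisfy $N_h(f)=\infty$.

(b) Choose $i$ with $l_i\ge1$, and put $\nu=h^p|\partial^{p+l}f|$. The pair $(p+e_i,l-e_i)$ occurs in (4), where $e_i$ is the $i$th unit vector. Replacing $h_i$ by $h_i+\tau$ therefore shows that $\int\tau(u_i)\,d\nu<\infty$ for all $\tau\in\mathscr H_r$.

It suffices to prove that $\int\tau_t(u_i)\,d\nu\to0$ for $\tau_t(u)=\min\{\hat u,t\}/\sqrt t$. For $r\le2$, use $\tau_t\le\sqrt{\hat u}$ and dominated convergence. For $r\ge3$, the functional $\tau\mapsto\int\tau(u_i)\,d\nu$ is bounded on $H_0^1$, by (a) applied with $h_i+|\tau|$. Since $\|\tau_t'\|_2^2=2$ and $\tau_t\to0$ uniformly, $\tau_t$ tends weakly to zero in $H^1_0$. □

### 4.2. Smoothing inside the cube.

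Fix a smooth probability density $\psi$ with compact support in $(\frac14,\frac34)^d$. For $f\in L^1(Q)$ and $0\le s\le\frac12$, set

$$S_sf(u)=\int f\big((1-s)u+sy\big)\psi(y)\,dy.$$

The map $s\mapsto S_sf$ is continuous into $L^1(Q)$. For $s>0$, $S_sf(u)$ is smooth in $(s,u)$ up to the boundary of the cube.

LEMMA 4.2. *Let $\eta_1,\dots,\eta_d$ be nonnegative, concave, and nondecreasing. Put $h_i(u)=\eta_i(\hat u)$ and $h_{[s],i}(u)=\eta_i(\hat u+s)$. If $\partial^\alpha f$ is a Radon measure, $s>0$, and $E\subset Q$ is Borel, then*

$$\int_E h_{[s]}^p\,|\partial^{\alpha+\beta}S_sf|\,du\le Ks^{-|\beta|}\int_{E^s\cap Q_{s/4}}h^p\,d|\partial^\alpha f|,\tag{6}$$

*where $E^s$ is the closed $s$-neighborhood of $E$ in the maximum norm. If all derivatives of order $k$ are Radon measures, then*

$$\|\partial_s^kS_sf\|_1\le K\sum_{|\alpha|=k}|\partial^\alpha f|(Q_{s/4}).\tag{7}$$

*The constants depend only on $\psi$ and the indices.*

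PROOF. With $y=(v-(1-s)u)/s$, we have

$$\partial^{\alpha+\beta}S_sf(u)=(-1)^{|\beta|}(1-s)^{|\alpha|+|\beta|}s^{-d-|\beta|}\int(\partial^\beta\psi)(y)\;\partial^\alpha f(dv),$$

$$\partial_s^kS_sf(u)=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\,s^{-d}\int(y-u)^\alpha\psi(y)\;\partial^\alpha f(dv).$$

On the support of the integrands, $|v_i-u_i|\le s$ and $\hat v_i\ge(\hat u_i+s)/4$. Hence $v\in Q_{s/4}$ and $h_{[s],i}(u_i)\le4h_i(v_i)$. Integrate in $u$ and use Fubini's theorem. □

## 5. Differentiability of the joint distribution.

We now state the main result. Necessity is proved in §5.1 and sufficiency in §5.2. The first-order rule at a single parameter value follows in §5.3.

THEOREM 5.1. *Let $1\le n\le r$. A copula $C$ is of type $(r,n)$ if and only if both of the following hold.*

(A) *$C$ has an $(r,n)$-admissible density $c$. That is, whenever $|m|+2|l|\le n$, the derivative $\partial^{m+l}c$ is a Radon measure on $Q$ and*

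$$\int_Q\prod_{i=1}^dh_i(u_i)^{m_i}\;d|\partial^{m+l}c|<\infty\qquad\text{for all }h_1,\dots,h_d\in\mathscr H_r.$$

(B) *$C$ is $n$ times differentiable in each variable separately throughout $Q$.*

### 5.1. Necessity.

Suppose that $C$ is of type $(r,n)$. Take $\mu_{i,\theta}=\theta\delta_0+(1-\theta)\delta_1$, and $\mu_j=u_j\delta_0+(1-u_j)\delta_1$ for $j\ne i$. Then $\Pi_\theta$ lives on $\{0,1\}^d$ and gives the origin mass $C(u_1,\dots,\theta,\dots,u_d)$. This proves (B).

Reflecting a coordinate of $\gamma$ preserves the type, because the corresponding marginal can be reflected as well. The cones $\mathscr H_r$ are also invariant under reflection. It therefore suffices to prove the condition in (A), for the distribution $\gamma$, on $(0,\frac34)^d$. By induction on $n$, we need only consider $|m|+2|l|=n$.

Let $t_j=\frac34\,2^{-j}$, $j\ge0$, and call $W_j=(t_j/4,t_j)$ a *window*. For each coordinate $i$, choose a residue class modulo $3$, and let $\Omega_i$ be the union of the windows with $j$ in that class. The $3^d$ sets $\Omega=\prod_i\Omega_i$ cover $(0,\frac34)^d$. Fix one of them, and fix $h\in\mathscr H_r^d$.

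We shall use marginals that act as translations on each window. Suppose that, on each window of $\Omega_i$,

$$F_{i,\theta}(x)=x+\theta A_i+\theta^2B_i$$

for small $\theta$. The constants $A_i,B_i$, and the permitted range of $\theta$, may depend on the window. For a test function $g$ supported in a product of windows and for small $\theta$,

$$J_g(\theta)=\int g(u-\theta A-\theta^2B)\,\gamma(du).$$

Hence, as distributions on $\Omega$,

$$\frac{\Pi_0^{(n)}}{n!}=\sum_{|m|+2|l|=n}\frac{A^mB^l}{m!\,l!}\,\partial^{m+l}\gamma.\tag{8}$$

The left side is a finite measure. In the constructions below we drop the index $i$.

*The case $r\ge3$.* Put $\eta(u)=\int_0^u(1+|h'|)$. Define $A=\eta(t_j)$ on each selected window $W_j$. Interpolate linearly between the selected windows, extend by a constant to the right of the rightmost one, and set $A(0)=0$. Then $A>0$ and $A\ge h$ on the selected windows. On the gap to the left of $W_j$,

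$$\int_{t_j/8}^{t_j/4}(A')^2=\frac8{t_j}\big(\eta(t_j)-\eta(t_j/8)\big)^2\le7\int_{t_j/8}^{t_j}(\eta')^2.$$

Thus $B(x)=\int_0^x(A')^2$ is finite, and it is constant on each selected window. For $a,b\in[0,1]$, set

$$F_\theta(x)=x+\min\{1,4-4x\}\,\big(\theta aA(x)+\theta^2(b+B(x))\big),\qquad0\le x\le1.$$

This defines an atom $\theta^2b$ at zero and the density $1+\theta aA'+\theta^2(A')^2>0$ on $(0,\frac34)$. The density on $(\frac34,1)$ is constant, and positive for small $\theta$. We have therefore defined probability measures that are quadratic polynomials in $\theta$.

Use this construction in each coordinate. By (8),

$$\sum_{|m|+2|l|=n}\frac{a^mA^m(b+B)^l}{m!\,l!}\,\partial^{m+l}\gamma$$

is a finite measure on $\Omega$ for all $a,b\in[0,1]^d$. It is a polynomial in $(a,b)$, so by interpolation its coefficients are finite measures too. For $|m|+2|l|=n$, the coefficient of $a^mb^l$ is $A^m\partial^{m+l}\gamma/(m!\,l!)$. This proves (A).

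*The case $r=2$.* Here $n\le2$, so a term with $l\ne0$ has $m=0$ and is covered by the preceding construction. To treat $l=0$, choose $\phi\in C_c^\infty(\frac16,\frac43)$ equal to $1$ on $[\frac14,1]$. Choose $\kappa\in C_c^\infty(\mathbb R)$ with $\kappa(z)=z$ near zero and $\|\kappa\|_\infty\|\phi'\|_\infty\le1$. Summing over the selected $j$, put

$$F_\theta(x)=x+\sum_jt_j\,\kappa\big(a\theta/\sqrt{t_j}\big)\,\phi(x/t_j),\qquad0\le x\le1.$$

The summands have disjoint supports, so this is a distribution function. Let $\nu_j$ have distribution function $\phi(x/t_j)$. The $\nu_j$ have equal norms and zero mass, and $\nu_j\Rightarrow0$. The once differentiated series converges uniformly in norm. For $\theta\ne0$,

$$\mu_\theta''=a^2\sum_j\kappa''\big(a\theta/\sqrt{t_j}\big)\,\nu_j.$$

Only a bounded number of indices contribute, namely those with $\sqrt{t_j}$ comparable to $|a\theta|$. Hence $\mu''_\theta$ is bounded and tends weakly to zero as $\theta\to0$, and the family is of class $\mathscr W^2$. On $W_j$, we have $F_\theta(x)=x+a\theta\sqrt{t_j}$ for small $\theta$, and $\sqrt{t_j}\ge\sqrt{\hat x}$. Extracting the coefficient of $a^m$ from (8) proves (A).

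*The case $r=1$.* Apply (8) to the uniform distributions on $(-a_i\theta,1-a_i\theta)$. □

REMARK 5.1. This proof used only the existence of $n$ weak derivatives of $\Pi_\theta$, and not their local boundedness. For $r\ge3$, it used only marginals that are polynomials of degree at most two in $\theta$.

### 5.2. Sufficiency.

Assume (A) and (B), and let the marginals be of class $\mathscr W^r$. Let $h_\theta\in\mathscr H_r^d$ collect their weights from Lemma 3.1. Fix $g\in\mathscr C_B$.

*Step 1: A Lipschitz bound.* Let $f$ be admissible. By (5), (6), and Lemma 4.1(a),

$$|J_g[S_sf]^{(n)}(\theta)|\le K\|g\|_\infty N_{h_\theta}(f)\le K_f\|g\|_\infty,\qquad\theta\in\Theta_0,\ s>0.$$

As $s\downarrow0$, $J_g[S_sf]\to J_g[f]$ uniformly. By the Arzelà–Ascoli theorem, $J_g[f]$ is of class $C^{n-1}$, and its $(n-1)$th derivative has Lipschitz constant at most $K_f\|g\|_\infty$ on $\Theta_0$.

It remains to show that the $n$th derivative of $J_g[c]$ exists at every point. We may take this point to be $0$, interior to $\Theta_0$, and we write $h=h_0$.

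*Step 2: Reduction to an expansion.* For functions defined near zero, consider the seminorm

$$[J]=\limsup_{\xi\downarrow0}\ \xi^{-n}\inf_{\deg P<n}\ \sup_{|\theta|\le\xi}|J(\theta)-P(\theta)|,$$

where $P$ ranges over polynomials. Let $\mathscr E$ be the linear space of functions $J$ with $[J-a\theta^n]=0$ for some $a\in\mathbb R$. It contains every function that is $n$ times differentiable at zero. Since $[\theta^n]>0$, it is closed with respect to $[\,\cdot\,]$.

Conversely, suppose that $J\in\mathscr E$ and that $J^{(n-1)}$ is Lipschitz. Let $T$ be the Taylor polynomial of $J$ of degree $n-1$ at zero. The functions

$$Y_\xi(t)=\xi^{-n}\big(J(\xi t)-T(\xi t)\big)-at^n$$

are relatively compact in $C^{n-1}[-1,1]$. Every limit point as $\xi\downarrow0$ is a polynomial of degree less than $n$ whose derivatives of orders $0,\dots,n-1$ vanish at zero. It is therefore zero. Thus $Y_\xi^{(n-1)}(\pm1)\to0$, which means that $J^{(n)}(0)$ exists. It now suffices to prove that $J_g[c]\in\mathscr E$.

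*Step 3: An estimate with a single weight.* We claim that

$$\big[J_g[f]\big]\le K\|g\|_\infty N_h(f)\tag{9}$$

for every admissible $f$, with $K$ independent of $f$. The point is that only the weight at $\theta=0$ occurs. As in the $K$-functional method of approximation theory (see Ditzian and Totik [4]), we split $f$ into a small part and a smooth part.

Put $s=\xi^2$ and $k=\lceil n/2\rceil$. Write

$$f=D_s-\sum_{j=1}^k(-1)^j\binom kjS_{js}f,\qquad D_s=\sum_{j=0}^k(-1)^j\binom kjS_{js}f.$$

Since $D_s$ is a $k$th difference,

$$\|D_s\|_1\le\int_{[0,s]^k}\big\|\partial_t^kS_tf\big\|_1\Big|_{t=t_1+\dots+t_k}\,dt_1\cdots dt_k.$$

For even $n$, (7) bounds the integrand by $KN_h(f)$. For odd $n$, (7) and Lemma 4.1(b) show that it is $o(t^{-1/2})$. In both cases,

$$\|D_s\|_1\le\xi^n\big(KN_h(f)+o(1)\big).\tag{10}$$

For $|\theta|\le\xi$, inequality (2) allows us to apply (5) to $S_{js}f$ with $w_i=K(h_{[s],i}+\xi)$. Expanding $w^m$ gives terms

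$$\xi^{|m-p|}\int_Qh_{[s]}^p\,|\partial^{m+l}S_{js}f|\,du,\qquad p\le m,\quad|m|+2|l|\le n.$$

Split $m-p=\beta+\beta'$ with $|\beta|=\lfloor|m-p|/2\rfloor$. By (6), such a term is at most

$$K\,\xi^{|m-p|-2|\beta|}\int_{Q_{s/4}}h^p\,d|\partial^{p+\beta'+l}f|.$$

If $|m-p|$ is even, the power of $\xi$ disappears and $|p|+2|\beta'+l|\le n$. The term is then at most $KN_h(f)$. If $|m-p|$ is odd, the factor is $\xi=\sqrt s$, while $\beta'\ne0$ and $|p|+2|\beta'+l|\le n+1$. The term then tends to zero by Lemma 4.1(b). Therefore

$$\sup_{|\theta|\le\xi}\big|J_g[S_{js}f]^{(n)}(\theta)\big|\le\|g\|_\infty\big(KN_h(f)+o(1)\big),\qquad1\le j\le k.$$

Taylor's theorem, (10), and the bound $|J_g[D_s]|\le\|g\|_\infty\|D_s\|_1$ give (9).

*Step 4: The interior of the cube.* We first show that, for $|\alpha|=n$, the measure $\partial^\alpha c$ vanishes on each hyperplane $\{u_i=t\}$.

If $\alpha_j>0$ for some $j\ne i$, then $\partial^\alpha c=\partial_jb$ with $b\in L^1_{\rm loc}$. Let $\phi$ be a test function, and let the smooth cutoffs $\zeta_\varepsilon(u_i)$ decrease to the indicator of the hyperplane. Then

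$$\int\phi\,\zeta_\varepsilon\,d(\partial_jb)=-\int b\,\zeta_\varepsilon\,\partial_j\phi\,du\longrightarrow0.$$

If $\alpha=ne_i$, let $E$ be a compact box in the remaining coordinates. The function $\Gamma(t)=\gamma((0,t]\times E)$ is a signed sum of sections of $C$, so it is $n$ times differentiable by (B). Its distributional derivative of order $n+1$ is $\partial_i^nc(\,\cdot\times E)$. An atom of this measure would be a corner of $\Gamma^{(n-1)}$. Hence $\partial_i^nc(\{t\}\times E)=0$ for every such $E$, as required.

Now let $f=\chi c$ with $\chi\in C_c^\infty(Q)$. For $|\alpha|\le n$, the finite measure $\partial^\alpha f$ vanishes on all these hyperplanes. Its distribution function, which is $\partial^\alpha\Phi_f$, is therefore continuous. Thus $\Phi_f\in C^n(\mathbb R^d)$. If $g\in C_c^\infty(\mathbb R^d)$, then

$$J_g[f](\theta)=(-1)^d\int\partial_1\cdots\partial_dg(x)\;\Phi_f(F_\theta(x))\,dx.\tag{11}$$

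By Taylor's theorem,

$$\theta^{-n}\Big(\mu_{i,\theta}-\sum_{k=0}^n\frac{\theta^k}{k!}\mu^{(k)}_{i,0}\Big)\Rightarrow0\qquad(\theta\to0).$$

By (F2), replacing each $F_{i,\theta}$ in (11) by the distribution function of this Taylor polynomial changes the integral by $o(|\theta|^n)$. The new integral is a $C^n$ function of $\theta$. Hence $J_g[f]\in\mathscr E$.

For $\theta$ near zero, the measures $\Pi_\theta[f]$ are supported in one compact set, because $f$ has compact support in $Q$. Uniform approximation of $g$ on this set, together with (9), gives $J_g[\chi c]\in\mathscr E$ for all $g\in\mathscr C_B$.

*Step 5: The boundary.* Choose $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$ and $\chi=1$ on $Q_\delta$. Write

$$c=\chi c+(1-\chi)S_sc+f_s,\qquad f_s=(1-\chi)(c-S_sc).\tag{12}$$

The first two terms give elements of $\mathscr E$, by Step 4 and Lemma 3.2. They are admissible, and hence so is $f_s$.

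Apply the Leibniz formula to $f_s$. Any term in which a derivative falls on $\chi$ has compact support and involves fewer than $n$ derivatives of $c-S_sc$. It tends to zero in $L^1$ as $s\downarrow0$, because $c\in W^{n-1,1}_{\rm loc}$. For the other terms, (6) gives

$$\limsup_{s\downarrow0}N_h(f_s)\le K\sum_{|m|+2|l|\le n}\int_{Q\setminus Q_{2\delta}}h^m\,d|\partial^{m+l}c|.$$

The right side tends to zero with $\delta$. By (9) and the closedness of $\mathscr E$, we obtain $J_g[c]\in\mathscr E$. Steps 1 and 2 and (F1) complete the proof of Theorem 5.1. □

### 5.3. The first-order product rule.

At first order, the assumption of local boundedness can be removed and the derivative can be written down. A subscript $-i$ denotes omission of the $i$th coordinate.

THEOREM 5.2. *The following are equivalent.*

(i) *Whenever all marginals are weakly differentiable at a point $\theta$, so is $\Pi_\theta$.*

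(ii) *$C$ has a density $c\in BV(Q)$, and its first partial derivatives exist throughout $Q$.*

*In this case, for $U\sim\gamma$, the conditional law $\gamma_i(t,\cdot)$ of $U_{-i}$ given $U_i=t$ has a version that is norm continuous on $[0,1]$. With this version, and with $\theta$ suppressed,*

$$\begin{aligned}\int g\,d\Pi'={}&\sum_{i=1}^d\iint g\big(x_i,q_{-i}(u_{-i})\big)\,\gamma_i\big(F_i(x_i),du_{-i}\big)\,\mu_i'(dx_i)\\&+\sum_{i=1}^d\int_Qg(q(u))\;\mu'_i\big((-\infty,q_i(u_i))\big)\;\partial_ic(du),\end{aligned}\tag{13}$$

*where $x_i$ occupies the $i$th argument of $g$.*

PROOF. That (i) implies (ii) follows from §5.1 and Remark 5.1.

Assume (ii), and take $\theta=0$. Join two tuples of marginals by line segments, parametrized with maximal speed one. Lemma 3.2 with $n=1$ and $w_i=1$ gives, for smooth $f$,

$$\|\Pi_\xi[f]-\Pi_0[f]\|\le K\|f\|_{BV}\max_i\|\mu_{i,\xi}-\mu_{i,0}\|,\tag{14}$$

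where $\|f\|_{BV}=\|f\|_1+\sum_i\|\partial_if\|$. By (6), this extends to all $f\in BV(Q)$. The maximum in (14) is $O(|\xi|)$ by (F1). Hence the $f$ for which $J_g[f]$ is differentiable at zero form a closed subspace of $BV(Q)$.

This subspace contains the polynomials by (F3), and therefore $C^\infty(\overline Q)$. It contains each $\chi c$ by the argument of Step 4, with (14) in place of (9). By Step 5 with constant weights, the remainder in (12) can be made arbitrarily small in $BV(Q)$. So the subspace contains $c$, which proves (i).

For almost all $s<t$,

$$\gamma_i(t,\cdot)-\gamma_i(s,\cdot)=\partial_ic\big((s,t]\times\cdot\,\big).$$

The measure $|\partial_ic|$ is finite and, by Step 4, vanishes on the hyperplanes $\{u_i=t\}$. This yields the continuous version of $\gamma_i$, whose values are absolutely continuous. In particular, $C\in C^1(\overline Q)$, and $\partial_iC(t,\cdot)$ is the distribution function of $\gamma_i(t,\cdot)$.

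Let $H_i$ be the distribution function of $\mu_i'$. Fix $x$, and put $k(y)=\partial_iC(F_i(y),F_{-i}(x_{-i}))$. For $g=\mathbb 1_{(-\infty,x]}$, the two terms with index $i$ on the right side of (13) add up to

$$\int_{(-\infty,x_i]}k\,dH_i+\int_{(-\infty,x_i]}H_i(y-)\,dk(y)=k(x_i)H_i(x_i).$$

Thus the right side of (13) defines a finite measure with distribution function $\sum_i\partial_iC(F(x))H_i(x_i)$. Differentiating (11) with $f=c$, by means of (F2), shows that this measure agrees with $\Pi'$ on $C_c^\infty(\mathbb R^d)$. The two measures are therefore equal. □

REMARK 5.2. Under independence, the second sum in (13) vanishes and the first is the product rule of [6]. In general, the first sum replaces one input by its weak derivative and draws the others conditionally. The second accounts for the change in the rank of that input.

## 6. Weak analyticity.

Following [6, §7], a family is *weakly analytic* at $\theta$ if all its weak derivatives exist and its weak Taylor series represents it on a neighborhood of $\theta$ that does not depend on $g$. Its radius of convergence is defined by

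$$1/R_\theta(\mu)=\limsup_k\big(\|\mu_\theta^{(k)}\|/k!\big)^{1/k}.$$

By the Banach–Steinhaus theorem, this radius is positive, so the series converges in norm near $\theta$. A family that is polynomial in $\theta$ has infinite radius. We say that $C$ *preserves* a property if $\Pi_\theta$ has it whenever all marginals do.

THEOREM 6.1. *Let $C$ be a copula.*

(a) *$C$ preserves infinite weak differentiability if and only if $C\in C^\infty(\overline Q)$.*

(b) *$C$ preserves weak analyticity if and only if it extends holomorphically to a neighborhood of $\overline Q$ in $\mathbb C^d$.*

(c) *$C$ preserves weak analyticity and always satisfies $R_\theta(\Pi)\ge\min_iR_\theta(\mu_i)$ if and only if it extends to an entire function.*

PROOF. (a) An infinitely weakly differentiable family belongs to every class $\mathscr W^n$, by the Banach–Steinhaus theorem. Sufficiency thus follows from Lemma 3.2. Conversely, Remark 5.1 gives (A) for all $r=n\ge3$. Taking $m=0$ shows that all derivatives of $c$ are finite measures on $Q$. By the Sobolev embedding theorem, $c\in C^\infty(\overline Q)$.

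*Sufficiency in* (b) *and* (c). Take $\theta=0$. The Taylor series extend $F_{i,\theta}$ to holomorphic maps $z\mapsto F_{i,z}$ into the Banach algebra of right-continuous complex functions of bounded variation. In this algebra, every function bounded away from zero is invertible.

Choose an open ellipse $D\supset[0,1]$ such that $C$ is holomorphic near $\overline D^{\,d}$. For $z$ in a small disc, the ranges of the $F_{i,z}$ stay in a compact subset of $D$. For $\omega\in\partial D$, let $\sigma_{i,z,\omega}$ be the Stieltjes measure of $(\omega-F_{i,z})^{-1}$. Then

$$z\longmapsto\frac1{(2\pi\mathrm i)^d}\oint_{(\partial D)^d}C(\omega)\;\sigma_{1,z,\omega_1}\times\dots\times\sigma_{d,z,\omega_d}\;d\omega$$

is holomorphic in norm. By Cauchy's formula, it agrees with $\Pi_z$ on all bounded half-open boxes for small real $z$, and hence equals $\Pi_z$. If $C$ is entire, a large $D$ makes this argument valid on any disc of radius less than $\min_iR_0(\mu_i)$.

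*Necessity in* (b) *and* (c). Polynomial families are weakly analytic, so the proof of (a) gives $C\in C^\infty(\overline Q)$. Fix $u\in\overline Q$, let $\lambda$ be the uniform distribution on $(0,1)$, and take

$$\mu_{i,\theta}=(1-\theta^2)\big(u_i\delta_0+(1-u_i)\delta_1\big)+\theta^2\lambda,\qquad|\theta|<1.$$

For small $\theta$ and all $x\in[0,1)^d$,

$$C\big(u+\theta^2(x-u)\big)=\sum_{k\ge0}\frac{\theta^k}{k!}\,\Pi_0^{(k)}((-\infty,x]).\tag{15}$$

Let $P_k$ be the homogeneous term of degree $k$ in the Taylor series of $C$ at $u$. Comparing coefficients gives

$$|P_k(x-u)|\le\|\Pi_0^{(2k)}\|/(2k)!,\qquad x\in\overline Q.$$

A polynomial of degree $k$ bounded by $1$ on $\overline Q-u$ is bounded by $L^k$ on the complex unit polydisc, where $L$ depends only on $d$. This follows from Bernstein's growth inequality, applied in each variable. Hence $\sum_kP_k(z)$ converges for $\max_i|z_i|<R_0(\Pi)^2/L$. By (15), its sum is $C(u+z)$ whenever $u+z\in\overline Q$ is close to $u$.

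These local extensions agree on overlaps, which proves (b). In case (c), $R_0(\Pi)=\infty$. The series is then entire, and it equals $C$ on $\overline Q$ by the identity theorem. □

## 7. Applications.

We first classify some familiar copulas, and then consider the inputs of a ruin problem.

### 7.1. Standard copulas.

Call $C$ *tail dependent* if, for some bivariate margin, the mass of a corner square of side $t$ is not $o(t)$ as $t\downarrow0$.

COROLLARY 7.1. *Suppose that $C$ has no density in $BV(Q)$; this holds whenever $C$ is tail dependent. Then there are weakly differentiable marginals for which $\Pi_\theta$ is not weakly differentiable. There are also marginals of degree at most two in $\theta$ for which it is not twice weakly differentiable.*

PROOF. The two failures follow from Theorem 5.2, Example 4.1, and Remark 5.1. If $c\in BV(Q)$, each bivariate density $c_{ij}$ lies in $BV((0,1)^2)\subset L^2$. A corner square $E$ of side $t$ then has mass at most $t\|c_{ij}\|_{L^2(E)}=o(t)$. □

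EXAMPLE 7.1. Let $d=2$. Consider the Gaussian copula with $0<|\rho|<1$, the Student copula with $\nu$ degrees of freedom and $|\rho|<1$, and the Clayton copula with parameter $\vartheta>0$. Each is symmetric and smooth in $Q$, so (B) holds.

Put $V(u)=\int_0^1|\partial_1c(u,v)|\,dv$. This is the speed, in total variation, of the conditional law of $U_2$ given $U_1=u$. It is unchanged by a one-to-one transformation of $U_2$.

- In the Gaussian case, let $x$ be the normal quantile of $u$. The transformed conditional law is $N(\rho x,1-\rho^2)$, so $V(u)\,du=K\,dx$ with $K>0$.
- In the Student case, let $x$ be the Student quantile of $u$. The transformed conditional law has location $\rho x$ and scale proportional to $\sqrt{\nu+x^2}$. Thus $V(u)\,du$ is comparable to $dx/|x|$ for large $|x|$.
- In the Clayton case, $U_2^{-\vartheta}-1$ has conditional survival function $(1+u^\vartheta z)^{-1-1/\vartheta}$. This is a scale family, so $V(u)=K/u$ with $K>0$.

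In each case $\int V\,du=\infty$ and $\int\sqrt{\hat u}\,V\,du<\infty$. By Theorem 5.1, these copulas are of type $(r,n)$ exactly when $n=1$ and $r\ge2$.

EXAMPLE 7.2. Polynomial copulas, such as the Farlie–Gumbel–Morgenstern and Bernstein copulas, have all three properties in Theorem 6.1. The Frank copula

$$C(u,v)=-\frac1\vartheta\log\Big(1+\frac{(e^{-\vartheta u}-1)(e^{-\vartheta v}-1)}{e^{-\vartheta}-1}\Big),\qquad\vartheta\ne0,$$

is analytic near the closed square. It is not entire, because the argument of the logarithm has complex zeros. It therefore preserves weak analyticity but can reduce the radius of convergence.

EXAMPLE 7.3. Condition (B) cannot be dropped. The density equal to $2$ on $(0,\frac12)^2\cup(\frac12,1)^2$, and to zero elsewhere, has bounded variation, but $C(u,\frac12)=\min\{u,\frac12\}$.

The regimes $r=2$ and $r=3$ also differ. Let $a$ be smooth on $(0,1]$, with mean zero, and equal to $\sin\big(u^{-1/2}/\log(1/u)\big)$ near zero. For small $\varepsilon>0$, the function $c(u,v)=1+\varepsilon a(u)\cos2\pi v$ is a copula density. We have $\int\sqrt{\hat u}\,|a'|\,du=\infty$, whereas $ua'(u)\in L^2$. By Hardy's inequality, $\int h|a'|\,du<\infty$ for all $h\in\mathscr H_3$. This copula is of type $(3,1)$ but not of type $(2,1)$.

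### 7.2. Dependent claims in a ruin problem.

The ruin model of [6, §8.1] has exponential interarrival times and Pareto claims $Y=\theta(1-U_1)^{-1/\beta}$. Its gradient estimator starts from the weak derivative of the joint law of a claim and an interarrival time. Suppose that these two variables are joined by a copula from Example 7.1.

Fix $\theta_0>0$ and $\phi\in C_c^\infty(Q)$, and take $g=\phi\circ F_{\theta_0}$. Then $g\in\mathscr C_B$, $\|g\|_\infty\le\|\phi\|_\infty$, and

$$J_g(\theta)=\int_Q\phi\big(1-(\theta_0/\theta)^\beta(1-u),\,v\big)\,c(u,v)\,du\,dv.$$

Hence

$$J_g'(\theta_0)=\frac\beta{\theta_0}\int_Q(1-u)\,\partial_1\phi\;c\;du\,dv.$$

A weak derivative at $\theta_0$ would make $\partial_1((1-u)c)$ a finite measure, and so force $\int(1-u)V(u)\,du<\infty$. This integral diverges at zero for all three copulas. The joint law of the two inputs is therefore weakly differentiable at no value of $\theta$. In the Gaussian case, this happens for arbitrarily small nonzero correlation. Particular performance measures may still be differentiable, but no finite signed measure represents the derivatives of all bounded continuous costs.
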